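# Without a Logarithm, Softmax Recurrent Language Models Express Only the Deterministic Regular Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural language models (LMs) can express every regular LM, that is, every distribution defined by a probabilistic finite-state automaton. The known constructions, however, either replace the softmax or place a logarithm in front of it. We prove that such a change is necessary. Consider any softmax-normalized recurrent LM built from algebraic operations, comparisons and exponentials, with arbitrary real weights and infinite precision. This covers ReLU and tanh Elman networks, LSTMs, GRUs and linear attention, at any width and depth. If such a model expresses a regular LM, then that LM is deterministic. For ReLU networks, the same conclusion holds for limits of networks of bounded size. Moreover, on almost every hidden Markov model, every architecture in the class has an excess cross-entropy per symbol that is bounded away from zero over all choices of weights. Softplus units remove the obstruction.

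## 1 Introduction

A language model is a distribution over strings, so a theory of neural LMs should say which distributions an architecture can express. Probabilistic finite-state automata (PFSAs) are the natural first test. They come in two strengths. A deterministic PFSA knows its state after each prefix. A non-deterministic one has a latent state, and predicting its next symbol requires Bayesian inference.

Svete and Cotterell (2023) showed that Elman LMs with Heaviside activations express only deterministic regular LMs, because they have finitely many hidden states. Svete et al. (2024) then showed that a ReLU Elman network with growing precision can store the forward probabilities of any PFSA. They turn these into an exact LM in two ways: with normalization and sparsemax, or with a logarithm and softmax. For the usual output, a multi-layer perceptron (MLP) followed by a softmax, they obtain an approximation whose size depends on the error. This leaves open whether the recurrent LMs in common use can express non-determinism at all.

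We show that they cannot. Call an architecture *log-free* if it is built from algebraic operations, comparisons and exponentials, and *algebraic* if it has no exponentials before the final softmax. Table 1 gives a roadmap.

| Architecture of fixed size | Criterion | Outcome | Result |
|---|---|---|---|
| Log-free | Exact simulation | Only deterministic regular LMs | Theorem 1 |
| With softplus | Exact simulation | Every PFSA with positive weights | Proposition 2 |
| Algebraic | Arbitrarily small error | Only deterministic regular LMs | Theorem 3 |
| Log-free | Loss per symbol | A positive floor on almost every hidden Markov model | Theorem 6 |

*Table 1: The main results. All models end in a softmax.*

These results cannot come from counting hidden states or bounding computation. One real weight can hold infinitely many bits, and ReLU networks simulate Turing machines (Siegelmann and Sontag, 1992). The obstruction is arithmetic. Differences of logits must be logarithms of probability ratios. A log-free network can produce only boundedly many independent logarithms from its state, whereas a non-determinizable automaton demands unboundedly many.

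## 2 Preliminaries

### 2.1 Language Modeling

Let $\Sigma$ be an alphabet, $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$, and $\mathcal U=\Sigma^*\cup\Sigma^*\mathrm{EOS}$. A **prefix function** is a map $f:\mathcal U\to[0,1]$ with

$$f(\varepsilon)=1,\qquad f(u)=\sum_{b\in\overline\Sigma}f(ub)\quad(u\in\Sigma^*).\tag{1}$$

We identify an LM $p$ over $\Sigma^*$ with the prefix function given by $f(u)=\sum_{v\in\Sigma^*}p(uv)$ and $f(u\,\mathrm{EOS})=p(u)$. For processes that never stop, we delete EOS and take $\overline\Sigma=\Sigma$ and $\mathcal U=\Sigma^*$. Our results on prefix functions hold in both settings.

For $w\in\Sigma^*$, let $\tau_w$ be the shift $(\tau_wg)(u)=g(wu)$. If $f(w)>0$, the **residual** $f_w=\tau_wf/f(w)$ is the distribution of continuations of $w$. Write $\mathcal R$ for the set of residuals and $V$ for their real linear span. We say that $f$ has **finite rank** if $\dim V<\infty$.

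### 2.2 Regular Language Models

A **PFSA** has a finite state set $Q$, an initial distribution $\lambda$ (a row vector), non-negative real matrices $T_a$ for $a\in\Sigma$, and a non-negative final vector $\rho$, with $\sum_aT_a\mathbf 1+\rho=\mathbf 1$. Put $T_w=T_{w_1}\cdots T_{w_n}$. An LM is **regular** if $p(w)=\lambda T_w\rho$ for some PFSA. Then $f(w)=\lambda T_w\mathbf 1$ on $\Sigma^*$, so $\dim V\le|Q|$.

A regular LM is **deterministic** if some PFSA for it has one initial state and at most one nonzero entry in each row of each $T_a$. This holds exactly when $\mathcal R$ is finite. Indeed, the state of such a PFSA determines the residual. Conversely, the residuals can serve as states, with a transition $r\to r_a$ of weight $r(a)$ and final weight $r(\mathrm{EOS})$.

Our running example is adapted from Svete et al. (2024). Over $\Sigma=\{\mathtt b\}$, let

$$p_\star(\mathtt b^n)=0.4\cdot0.9^n\cdot0.1+0.6\cdot0.1^n\cdot0.9.\tag{2}$$

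This LM has a two-state PFSA. The odds $o_n$ of continuing after $\mathtt b^n$ increase strictly within $(1/9,9)$, so it is not deterministic.

### 2.3 Recurrent Neural Language Models

A function $\mathbb R^n\to\mathbb R$ is **semialgebraic** if its graph is a finite Boolean combination of polynomial inequalities with real coefficients. Examples are sums, products, maxima, ReLU and the Heaviside function. So are quotients and square roots, set to zero where undefined.

**Definition 1.** A map is **log-free** if it is computed by a finite acyclic circuit in which every gate is semialgebraic or is $\exp$. The **depth** of a gate is the largest number of $\exp$ gates on a path ending at it, counting the gate itself. The depth of a circuit is the largest depth of its gates.

**Definition 2.** A **recurrent architecture** consists of update maps $U_a:\mathbb R^N\to\mathbb R^N$ for $a\in\Sigma$ and an output map $F:\mathbb R^N\to\mathbb R^{\overline\Sigma}$. Each $z\in\mathbb R^N$ defines a prefix function by

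$$q_z(ub)=q_z(u)\,\operatorname{softmax}(F(U_uz))_b,\qquad U_u=U_{u_n}\circ\cdots\circ U_{u_1}.$$

The architecture is **log-free** if all these maps are, and **algebraic** if they have circuits of depth zero.

The vector $z$ contains both the hidden state and the weights, which the updates leave unchanged. Varying $z$ therefore means varying all weights at a fixed size.

Elman networks with ReLU activations and ReLU MLP outputs are algebraic. Sigmoid, tanh, ELU and SiLU units, multiplicative gates, layer normalization, linear attention and softmax attention over a fixed window are all log-free. So is any finite stack of them.

An architecture **expresses** $f$ if $q_z=f$ for some $z$. It **approaches** $f$ if $q_{z_j}\to f$ pointwise for some sequence $z_j$. For an LM $p$, approaching is equivalent to

$$\inf_z\operatorname{TVD}(p,q_z)=0,\qquad\operatorname{TVD}(p,q_z)=\tfrac12\sum_{w\in\Sigma^*}|p(w)-q_z(w\,\mathrm{EOS})|.$$

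One direction is Scheffé's lemma, and the other follows from $|f(u)-q_z(u)|\le4\operatorname{TVD}(p,q_z)$. Since $(q_z)_w=q_{U_wz}$, an architecture that expresses or approaches $f$ does the same for every residual of $f$.

## 3 Exact Simulation

### 3.1 Log-free Architectures

**Theorem 1.** *If a log-free architecture expresses a prefix function of finite rank, that function has finitely many residuals. Hence a regular LM is expressed by some log-free architecture if and only if it is deterministic and has full support.*

*Proof intuition.* Suppose there are infinitely many residuals. An ultrapower combines them into one generic residual $x$, and combines the corresponding network states into one state $z$. The values $x(u)$ behave like rational functions of indeterminates, while all real numbers count as constants.

From the $N$ coordinates of $z$, the network must compute $\log(x(ua)/x(ub))$ for every continuation $u$. Ax's theorem on transcendental functions bounds the number of independent logarithms among these. Equation (1) then confines the zeros and poles of all the $x(u)$ to a finite set. This leaves finitely many possibilities for $x(u)$ up to scale, and positivity turns that into determinism. See Appendices A–C.

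In particular, no LSTM of any size, with any real weights, expresses the two-state LM (2).

### 3.2 Architectures with Softplus

The hypothesis of Theorem 1 cannot be dropped. Besides the explicit logarithm of Svete et al. (2024), the activation $\operatorname{softplus}(s)=\log(1+e^s)$ suffices. The following is the familiar forward algorithm in the log domain.

**Proposition 2.** *For each $Q$ and $\Sigma$, one architecture built from affine maps and softplus gates expresses the LM of every PFSA on $Q$ whose weights are all positive. It approaches every regular LM with $|Q|$ states.*

*Proof intuition.* Store the logarithms of the forward probabilities and add probabilities with softplus. See Appendix C.

## 4 Approximate Simulation

The functions computed by a fixed architecture need not form a closed set (Petersen et al., 2021). Theorem 1 therefore leaves room for errors that vanish as the weights diverge.

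### 4.1 Approximation without Exponentials

**Theorem 3.** *If an algebraic architecture approaches a prefix function of finite rank, that function has finitely many residuals. Hence a regular LM is approached by some algebraic architecture if and only if it is deterministic.*

*Proof intuition.* Taking a limit is a residue map of valued fields. It cannot increase transcendence degree, so the count of logarithms survives. See Appendix D.

Thus, in the MLP approximation theorem of Svete et al. (2024), network size must tend to infinity as the error tends to zero, for every non-determinizable target.

### 4.2 Approximation with Exponentials

With exponentials, some non-deterministic LMs do appear in the limit.

**Proposition 4.** *A log-free architecture with $N=4$ approaches $p_\star$.*

*Proof intuition.* Pack all the required logarithms into one number, at successively smaller scales. At each step an exponential cancels the current logarithm and exposes the next. See Appendix D.

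This device yields only boundedly many logarithms per step, which severely restricts the possible limits.

**Theorem 5.** *Let $f$ have finite rank, and let every $\tau_a$, $a\in\Sigma$, be injective on $V$. If a log-free architecture approaches $f$, the number of distinct residuals $f_w$ with $|w|\le k$ is bounded by a polynomial in $k$.*

*Proof intuition.* A valuation inequality shows that circuits of depth $O(k)$ yield $O(k)$ independent logarithms in the limit, even across all continuations together. The proof of Theorem 1 converts this into a polynomial bound. See Appendix D.

### 4.3 Loss per Symbol

A **hidden Markov model** (HMM) is a PFSA in which $\rho=0$, the matrix $\sum_aT_a$ is irreducible, and $\lambda$ is its stationary distribution. It defines the process $f(u)=\lambda T_u\mathbf 1$. Call this process **unifilar** if some finite automaton with deterministic transitions and a random initial state generates it.

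The **excess loss** of a network is its cross-entropy per symbol minus the entropy rate:

$$\mathcal E(z)=\liminf_{n\to\infty}\frac1n\sum_{w\in\Sigma^n}f(w)\log\frac{f(w)}{q_z(w)}.$$

**Theorem 6.** *Let $f$ be the process of an HMM.*

1. *Some algebraic architecture has $\inf_z\mathcal E(z)=0$ if and only if $f$ is unifilar.*
2. *If $f$ is not unifilar, then $\mathcal E(z)>0$ for every log-free architecture with continuous maps and every $z$ for which $\{U_wz:w\in\Sigma^*\}$ is bounded.*
3. *If every $T_a$ is entrywise positive and invertible, and $f$ is not i.i.d., then every log-free architecture has $\inf_z\mathcal E(z)>0$.*

*Proof intuition.* If the loss can be made arbitrarily small, the architecture approaches the HMM started from some distribution over states. Theorems 3, 1 and 5 then apply, respectively. See Appendix E.

Part 2 covers every tanh Elman network, GRU and standard LSTM. The hypotheses of part 3 hold for Lebesgue-almost every HMM with at least two states and two symbols. A concrete instance is a bit that flips with probability $\alpha$ and is observed with error probability $\beta$, for any $\alpha,\beta\in(0,1)\setminus\{1/2\}$.

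## 5 Discussion

**Non-determinism and precision.** Svete and Cotterell (2023) derive determinism from finite memory, and Svete et al. (2024) escape it with growing precision and a modified output. Theorem 1 shows that precision alone does not suffice. Under a softmax, infinite precision and arbitrary gating add no regular LMs to those available with finite memory. Sampling hidden intermediate symbols is a different way out (Nowak et al., 2024).

**The softmax bottleneck.** Yang et al. (2018) bound the rank of the matrix of next-symbol logits by the hidden size, and Borenstein et al. (2024) apply this to deterministic PFSAs. That restriction disappears once the hidden size reaches the vocabulary size. Ours persists at every size, already for one letter and EOS.

**Prediction of hidden Markov processes.** That HMMs can have infinitely many predictive states goes back to Blackwell (1957). Marzen and Crutchfield (2017) and Feng and Meng (2026) quantify the cost of predicting with finitely many states. Their bounds do not constrain real-valued memory, which Theorem 6 allows. In the other direction, Bishop and Bonilla (2023) approximate stable filters uniformly in time, with networks that depend on the accuracy.

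**Origins of the tools.** O-minimality was applied to neural networks by Macintyre and Sontag (1993). Lemma A.1 is a known consequence of Ax (1971); compare Kirby (2010). The tower argument in Lemma A.2 is classical in the study of closed forms (see Chow, 1999), and the quantity in inequality (4) is the predimension of Zilber (2005). The cover of the residuals by subspaces is the *linear hull* of Bell and Smertnig (2021). They characterize determinizable weighted automata through it, and our covering argument is modeled on their approach.

**Beyond recurrence.** A transformer's cache grows, so Definition 2 excludes it. A version of Theorem 1 still follows from Schanuel's conjecture. For real numbers, the conjecture states that if $g_1,\dots,g_n$ are linearly independent over $\mathbb Q$, then $\mathbb Q(g,e^g)$ has transcendence degree at least $n$.

**Proposition 7.** *Suppose a softmax LM equals the LM $p$ of a PFSA with rational weights. Then $p$ is deterministic in each of the following cases.*

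1. *All logits lie in one finite-dimensional $\mathbb Q$-subspace of $\mathbb R$.*
2. *Schanuel's conjecture holds, and the logits after each prefix $w$ are computed from a fixed $\theta\in\mathbb R^N$ by a log-free circuit whose semialgebraic gates are defined over $\mathbb Q$. The circuit may depend arbitrarily on $w$.*

The proof is in Appendix C. The first case covers any encoder with rational outputs followed by a real ReLU MLP. The second covers softmax transformers.

## 6 Conclusion

Among regular LMs, log-free recurrent architectures with a softmax output express exactly the deterministic ones of full support. Without exponentials, limits at a fixed size remain deterministic. With exponentials, a positive loss floor still holds on almost every HMM. Whether a recurrent LM can match a latent-state model thus depends on its nonlinearities as well as on its memory.

## Limitations

The lower bounds are qualitative. We do not say how fast the error can decrease with size, and the floors may be very small. We do not classify all limits of architectures with exponentials. Components that use softplus or the error function, such as Mamba's step size or exact GELU, lie outside Definition 1; the tanh form of GELU lies inside it. The statement for softmax transformers is conditional on Schanuel's conjecture. All other results are unconditional.

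## References

- J. Ax. 1971. On Schanuel's conjectures. *Annals of Mathematics* 93.
- J. Bell and D. Smertnig. 2021. Noncommutative rational Pólya series. *Selecta Mathematica* 27.
- A. Bishop and E. Bonilla. 2023. Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*.
- D. Blackwell. 1957. The entropy of functions of finite-state Markov chains. *First Prague Conference on Information Theory*.
- E. Bombieri and W. Gubler. 2006. *Heights in Diophantine Geometry*. Cambridge.
- N. Borenstein et al. 2024. What languages are easy to language-model? *ACL*.
- N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge.
- T. Chow. 1999. What is a closed-form number? *American Mathematical Monthly* 106.
- L. van den Dries and C. Miller. 1994. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85.
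- A. Engler and A. Prestel. 2005. *Valued Fields*. Springer.
- J.-H. Evertse. 1984. On sums of S-units and linear recurrences. *Compositio Mathematica* 53.
- P. Feng and C. Meng. 2026. Recursive memory for prediction and generation. arXiv:2611.13760.
- I. Kaplansky. 1942. Maximal fields with valuations. *Duke Mathematical Journal* 9.
- J. Kirby. 2010. Exponential algebraicity in exponential fields. *Bulletin of the LMS* 42.
- A. Macintyre and E. Sontag. 1993. Finiteness results for sigmoidal "neural" networks. *STOC*.
- S. Marzen and J. Crutchfield. 2017. Nearly maximally predictive features and their dimensions. *Physical Review E* 95.
- F. Nowak, A. Svete, A. Butoi and R. Cotterell. 2024. On the representational capacity of neural language models with chain-of-thought reasoning. *ACL*.
- P. Petersen, M. Raslan and F. Voigtlaender. 2021. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics* 21.
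- H. Siegelmann and E. Sontag. 1992. On the computational power of neural nets. *COLT*.
- A. Svete and R. Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. *EMNLP*.
- A. Svete, F. Nowak, A. Mohamed Sahabdeen and R. Cotterell. 2024. Lower bounds on the expressivity of recurrent neural language models. arXiv:2405.19222.
- A. Wilkie. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. 2018. Breaking the softmax bottleneck. *ICLR*.
- B. Zilber. 2005. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic* 132.

## Appendix A: Counting the Logarithms of a Log-free Circuit

Write $\operatorname{td}$ for transcendence degree over $\mathbb R$. Call elements **independent** if they are $\mathbb Q$-linearly independent modulo $\mathbb R$.

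Let $M=\mathbb R^I/\mathfrak u$ be an ultrapower. It is an ordered field, so its only elements algebraic over $\mathbb R$ are the reals. Every real function extends to $M$ coordinatewise. "Most $i$" means all $i$ in some member of $\mathfrak u$. We use three facts.

**(F1)** If $s$ is semialgebraic and $y\in M^n$, then $s(y)$ is algebraic over $\mathbb R(y)$.

To see this, consider the finitely many polynomials defining the graph of $s$. For every real $y$, one of them satisfies $P(y,\cdot)\not\equiv0$ and $P(y,s(y))=0$, since otherwise the graph would contain a vertical interval. This property passes to $M$.

**(F2)** (Ax, 1971, Theorem 3.) Let $H$ be a field of characteristic zero with a set $\mathcal D$ of derivations whose common kernel is $C$. Suppose $g_i\in H$ and $e_i\in H^\times$ satisfy $De_i=e_iDg_i$ for all $D\in\mathcal D$ and $1\le i\le n$. If the $g_i$ are $\mathbb Q$-linearly independent modulo $C$, then

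$$\operatorname{trdeg}_CC(g,e)\ge n+\operatorname{rank}(Dg_i)_{D,i}.$$

**(F3)** (Wilkie, 1996; van den Dries and Miller, 1994.) A subset of $\mathbb R^n$ defined by polynomial equations in $y_1,\dots,y_n,e^{y_1},\dots,e^{y_n}$ is a finite union of connected real-analytic submanifolds.

**Lemma A.1.** *If $g_1,\dots,g_n\in M$ are independent, then $\operatorname{td}\mathbb R(g,e^g)\ge n$.*

*Proof.* The real polynomials vanishing at $(g,e^g)$ form a finitely generated ideal. Let $Z\subseteq\mathbb R^n$ consist of the $y$ for which all of them vanish at $(y,e^y)$. Most coordinates of a representative of $g$ lie in $Z$. Hence most lie in a single one of the manifolds $Y$ given by (F3).

The coordinate functions $y_i$ on $Y$ are independent, since a relation among them would hold for $g$. As $Y$ is connected, its analytic functions embed in the field of meromorphic germs at a point. The partial derivatives in a chart have common kernel $\mathbb R$, so (F2) gives $\operatorname{td}\mathbb R(y,e^y)\ge n$. Finally, the domain $\mathbb R[y,e^y]$ is a quotient of $\mathbb R[g,e^g]$. ∎

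**Lemma A.2.** *Let $\mathbb R\subseteq K\subseteq M$ be a field with $\operatorname{td}K=d<\infty$, and let $z\in M^N$. Suppose $\ell_1,\dots,\ell_m$ are independent values of log-free functions at $z$, and every $e^{\ell_i}$ lies in $K$. Then $m\le N+d$.*

*Proof.* Evaluate the gates of all $m$ circuits in order. Call an exponential gate *new* if its value is transcendental over the field generated by $K$, $z$ and all earlier values. Let $g_1,\dots,g_n$ be the inputs of the new gates. Then $e^{g_1},\dots,e^{g_n}$ are algebraically independent over $K$. By (F1), the field generated by $K$, $z$ and all gate values has transcendence degree at most $d+N+n$.

Suppose $\sum a_ig_i+\sum b_j\ell_j\in\mathbb R$ with integer coefficients. Exponentiating gives $\prod(e^{g_i})^{a_i}\in K$. So all $a_i$ vanish, and then all $b_j$ vanish. Thus the $g_i$ and $\ell_j$ together are independent. Lemma A.1 gives $n+m\le d+N+n$. ∎

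## Appendix B: From Few Logarithms to Few Residuals

Fix a prefix function $f$ of finite rank. For $u\in\mathcal U$, define $\varphi_u\in V^*$ by $\varphi_u(g)=g(u)$. These forms span $V^*$ and are non-negative on residuals. For $w\in\Sigma^*$ they satisfy $\varphi_w=\sum_b\varphi_{wb}$ and $\varphi_u\circ\tau_w=\varphi_{wu}$.

Call a subspace $L\subseteq V$ **filled** if $I=\mathcal R\cap L$ is non-empty and is not covered by finitely many proper subspaces of $L$. For such an $L$, the sets $I\setminus L'$, with $L'$ a proper subspace, have the finite intersection property. Fix an ultrafilter $\mathfrak u$ on $I$ containing them, and let $M=\mathbb R^I/\mathfrak u$.

The linear map $L^*\to M$ given by $\varphi\mapsto[\varphi(r)]_{r\in I}$ is injective, by the choice of $\mathfrak u$. Let $W$ be its image, let $K=\mathbb R(W)$, and put

$$x(u)=[r(u)]_{r\in I}\in W.$$

Then $\operatorname{td}K\le\dim V$, and $x$ is non-negative and satisfies (1). Define two counts.

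- Let $m_L(k)$ be the rank of the subgroup of $K^\times/\mathbb R^\times$ generated by the ratios $x(ua)/x(ub)$. Here $u\in\Sigma^*$, $|u|<k$, $a,b\in\overline\Sigma$, and both terms are nonzero. Equivalently, $m_L(k)$ is the largest number of independent logarithms of these ratios.
- Let $n_L(k)$ be the number of nonzero forms $\varphi_u|_L$ with $|u|\le k$, up to scale. By injectivity, it is also the number of nonzero $x(u)$ with $|u|\le k$, modulo $\mathbb R^\times$.

**Lemma B.1.** *For each filled $L$ there is an integer $c\ge0$ with $n_L(k)\le(2c\,m_L(k)+c+1)^c$ for all $k$.*

*Proof.* If $K=\mathbb R$, take $c=0$. Otherwise choose a normal projective variety over $\mathbb R$ with function field $K$. We use standard facts about its divisors (Bombieri and Gubler, 2006, §1.4). Each prime divisor $\mathfrak p$ has a positive integer degree and a valuation $\operatorname{ord}_{\mathfrak p}$ that is trivial on $\mathbb R$. Each $y\in K^\times$ has a divisor $\operatorname{div}y$ of degree zero. If $\operatorname{div}y=0$, then $y$ is algebraic over $\mathbb R$, and hence real.

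Since $W$ is finite-dimensional, there is an effective divisor $E$ with $\operatorname{div}y+E\ge0$ for all nonzero $y\in W$. Put $c=\deg E$. Each $\operatorname{div}y+E$ has degree $c$, so it involves at most $c$ primes. The divisor of a ratio of two elements of $W$ therefore involves at most $2c$ primes.

Choose $m_L(k)$ of the ratios that are multiplicatively independent modulo $\mathbb R^\times$. Let $S$ consist of the primes in their divisors and in $E$. Then $|S|\le2c\,m_L(k)+c$. Every ratio in the definition of $m_L(k)$ has a nonzero power in the group generated by the chosen ones and $\mathbb R^\times$. So all these ratios have order zero outside $S$.

Fix $\mathfrak p\notin S$. We show by induction that every nonzero $x(u)$ with $|u|\le k$ has order zero at $\mathfrak p$. This holds for $x(\varepsilon)=1$. Suppose $|u|<k$ and $x(ua)\ne0$. By non-negativity, $x(u)\neq0$. All nonzero terms in $x(u)=\sum_bx(ub)$ have the same order at $\mathfrak p$, so

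$$0=\operatorname{ord}_{\mathfrak p}x(u)\ge\operatorname{ord}_{\mathfrak p}x(ua)\ge0.\tag{3}$$

The last inequality holds because $\mathfrak p$ does not occur in $E$.

Thus $\operatorname{div}x(u)+E$ is effective, has degree $c$, and is supported in $S$. There are at most $(|S|+1)^c$ such divisors. Each determines $x(u)$ modulo $\mathbb R^\times$. ∎

Choose $k_0\ge1$ so that the $\varphi_v$ with $|v|\le k_0$ span $V^*$. Let $\mathcal C$ consist of the words in $\mathcal U$ of length $k_0$ and the shorter ones that end in EOS. The forms $\varphi_v$ with $v\in\mathcal C$ span $V^*$ and sum to $\varphi_\varepsilon$.

**Lemma B.2.** *Let $L$ and $L'$ be filled. Up to scale, at most $(n_L(k+k_0)+1)^{|\mathcal C|+1}$ isomorphisms $L\to L'$ have the form $\tau_u|_L$ with $|u|\le k$.*

*Proof.* To such an isomorphism $A$, attach the list of subspaces $\mathbb R(\varphi_v\circ A)$ for $v\in\mathcal C\cup\{\varepsilon\}$. Since $\varphi_v\circ\tau_u=\varphi_{uv}$, the number of lists obeys the stated bound. It remains to show that isomorphisms $A,B$ with the same list are proportional.

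Put $\psi_v=\varphi_v|_{L'}$. Every nonzero $\psi_v$ is an eigenvector of the transpose of $BA^{-1}$, say with eigenvalue $c_v$. This includes $\psi_\varepsilon$, which equals one on residuals. We have $\psi_\varepsilon=\sum_{v\in\mathcal C}\psi_v$, and distinct eigenspaces form a direct sum. Hence the nonzero $\psi_v$ with $c_v\ne c_\varepsilon$ sum to zero.

Each of these forms is non-negative on $\mathcal R\cap L'$, so each vanishes there. That set spans $L'$, so there are no such forms. The $\psi_v$ span the dual of $L'$, and therefore $BA^{-1}=c_\varepsilon\,\mathrm{id}$. ∎

**Lemma B.3.**

1. *If $m_L$ is bounded for every filled $L$, then $\mathcal R$ is finite.*
2. *If $m_L(k)=O(k)$ for every filled $L$, and every $\tau_a$ is injective on $V$, then there are polynomially many residuals $f_w$ with $|w|\le k$.*

*Proof.* Start with the cover $\{V\}$ of $\mathcal R$. Repeatedly replace a member that is not filled by finitely many proper subspaces covering its residuals, discarding members that contain none. Dimensions decrease, so this ends with a cover by filled subspaces $L_1,\dots,L_s$.

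For every $i$ and $a$, there is a $j$ with $\tau_aL_i\subseteq L_j$. Indeed, $\tau_a$ sends each residual to a scalar multiple of a residual. So the subspaces $L_i\cap\tau_a^{-1}L_j$ cover $\mathcal R\cap L_i$, and one of them must be $L_i$. Every word $w$ of length $n$ thus has a path $i_0,\dots,i_n$ with $f\in L_{i_0}$ and $\tau_{w_t}L_{i_{t-1}}\subseteq L_{i_t}$.

(1) Let $D=\max_i\dim L_i$. A line contains at most one residual, since $r(\varepsilon)=1$. So it suffices to rule out $D\ge2$.

Call step $t$ *full* if $\dim\tau_{w_t}L_{i_{t-1}}=D$. A full step is an isomorphism $L_{i_{t-1}}\to L_{i_t}$. Let $t$ be the last step that is not full, and put $B=\tau_{w_t}L_{i_{t-1}}$. If all steps are full, put $t=0$ and $B=\mathbb Rf$. In both cases $B\subseteq L_{i_t}$, $\dim B<D$, and $B$ belongs to a finite family that does not depend on $w$.

The remaining suffix $u$ gives an isomorphism $\tau_u:L_{i_t}\to L_{i_n}$, and $\tau_wf\in\tau_uB$. By Lemmas B.1 and B.2, there are finitely many such isomorphisms up to scale. So finitely many subspaces of dimension below $D$ cover $\mathcal R$. This contradicts the existence of a filled subspace of dimension $D$.

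(2) By injectivity, $\dim L_{i_t}$ never decreases along a path, and it increases fewer than $\dim V$ times. The steps where it increases cut $w$ into at most $\dim V$ blocks, separated by single letters. Each block acts as an isomorphism between two of the $L_i$. Lemmas B.1 and B.2 leave polynomially many possibilities for each block, up to scale. The same then holds for $\tau_wf$. ∎

## Appendix C: Proofs for Exact Simulation

For a log-free architecture, define the log-free functions

$$\ell_{u,a,b}(z)=F(U_uz)_a-F(U_uz)_b=\log\frac{q_z(ua)}{q_z(ub)}.$$

**Proof of Theorem 1.** Let $L$ be filled, with $I,M,K,x$ as in Appendix B. For each $r\in I$, choose $z_r$ with $q_{z_r}=r$, and put $z=[z_r]_r\in M^N$. Then

$$\exp\ell_{u,a,b}(z)=x(ua)/x(ub)\in K.$$

Lemma A.2 gives $m_L(k)\le N+\dim V$ for every $k$. By Lemma B.3(1), $\mathcal R$ is finite.

A softmax LM has full support. Conversely, take a deterministic LM with full support and encode its residuals as one-hot vectors. Linear updates implement $r\mapsto r_a$, and a linear output map returns the constants $\log r(b)$. ∎

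**Proof of Proposition 2.** We have $\log(e^s+e^t)=s+\operatorname{softplus}(t-s)$. So affine maps and softplus gates compute $\operatorname{LSE}(s_1,\dots,s_n)=\log\sum_ie^{s_i}$. Take the logarithms of the PFSA's weights and of the row sums $(T_a\mathbf 1)_i$ as parameters. Start from $h_i=\log\lambda_i$, and on symbol $a$ update

$$h_j\leftarrow\operatorname{LSE}_i\big(h_i+\log(T_a)_{ij}\big).$$

Then $h_i=\log(\lambda T_w)_i$ after reading $w$. Output the logit $\operatorname{LSE}_i(h_i+\log(T_b\mathbf 1)_i)$ for $b\in\Sigma$, and $\operatorname{LSE}_i(h_i+\log\rho_i)$ for EOS. These logits equal $\log f(wb)$, so the softmax gives the correct conditionals.

PFSAs with positive weights are dense among PFSAs on $Q$, and each $f(u)$ is a polynomial in the weights. This proves the second claim. ∎

**Proof of Proposition 7.** The ratios $f(ua)/f(ub)$ are positive rationals, and their logarithms are differences of logits. These logarithms span a finite-dimensional $\mathbb Q$-space. In case 1 this is immediate. In case 2, repeat the proof of Lemma A.2 inside $\mathbb R$, with $K=\mathbb Q$ and $z=\theta$. Use ordinary linear independence, transcendence degree over $\mathbb Q$, and Schanuel's conjecture in place of Lemma A.1. The dimension is then at most $N$.

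So all the ratios are products of integer powers of primes from a finite set $S$. Add to $S$ the primes in the denominators of the PFSA's weights. For a prime outside $S$, every $f(u)$ has non-negative order, and the induction (3) shows that this order is zero. Hence every conditional probability is an $S$-unit, that is, a rational involving only primes in $S$.

The equation $\sum_{b\in\overline\Sigma}y_b=1$ has finitely many solutions in $S$-units with no vanishing non-empty subsum (Evertse, 1984). Positive solutions have no such subsum. Thus only finitely many conditional probabilities occur. A residual is determined by its values on words of length at most $k_0$, and each such value is a product of at most $k_0$ conditionals. So $\mathcal R$ is finite. ∎

## Appendix D: Proofs for Approximate Simulation

### D.1 A Valuation Inequality

Let $(A,v)$ be a valued field containing $\mathbb R$, with $v$ trivial on $\mathbb R$ and $\operatorname{td}A<\infty$. Let $\kappa$ be its residue field and $\Gamma$ its value group. Put $\operatorname{rk}\Gamma=\dim_{\mathbb Q}(\mathbb Q\otimes\Gamma)$.

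Abhyankar's inequality states that $\operatorname{td}\kappa+\operatorname{rk}\Gamma\le\operatorname{td}A$ (Engler and Prestel, 2005). Since $\kappa$ has characteristic zero, $A$ embeds over $\mathbb R$ in the Hahn series field $H=\kappa^{\mathrm{alg}}((t^{\mathbb Q\otimes\Gamma}))$, preserving values and residues (Kaplansky, 1942). Exponentials of infinitesimals strengthen Abhyankar's inequality as follows.

**Lemma D.1.** *Let $G$ be a finite-dimensional $\mathbb Q$-subspace of $\{g\in A:v(g)>0\}$. Suppose a homomorphism $\chi:G\to A^\times$ satisfies*

$$v\Big(\chi(g)-\sum_{i<n}\frac{g^i}{i!}\Big)\ge n\,v(g)\qquad(g\in G,\ n\ge1).$$

*Then $\operatorname{td}A\ge\operatorname{td}\kappa+\operatorname{rk}\Gamma+\dim G$.*

*Proof.* If $\Gamma=0$, then $G=0$ and there is nothing to prove.

*Step 1: $\Gamma$ is archimedean.* Work in $H$. Choose a transcendence basis $a_1,\dots,a_s$ of $\kappa$ over $\mathbb R$. The derivations $\partial/\partial a_i$ extend to $\kappa^{\mathrm{alg}}$ and act on $H$ coefficientwise. Choose $\gamma_1,\dots,\gamma_r\in\Gamma$ forming a basis of $\mathbb Q\otimes\Gamma$, with coordinate functions $\xi_j$. These give $r$ further derivations,

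$$\sum_\gamma c_\gamma t^\gamma\mapsto\sum_\gamma\xi_j(\gamma)c_\gamma t^\gamma.$$

The common kernel of these $s+r$ derivations is the algebraic closure $C$ of $\mathbb R$ in $\kappa^{\mathrm{alg}}$. Each satisfies $v(Dy)\ge v(y)$ and is therefore continuous. As $\Gamma$ is archimedean, the exponential series of $g\in G$ converges to $\chi(g)$. Hence $D\chi(g)=\chi(g)Dg$.

For a field $B$ with $C\subseteq B\subseteq H$, let $J(B)$ be the dimension of the $H$-span of the vectors $(Dy)_D$, $y\in B$. Adjoining an algebraic element does not change $J$. Adjoining a transcendental one increases it by at most one.

Choose $s$ elements of $A$ with residues $a_i$, and $r$ elements with values $\gamma_j$. The matrix $(Dy/y)$ on these elements has entries of non-negative value. Its residue is block triangular, with diagonal blocks $\operatorname{diag}(1/a_i)$ and the identity. Thus $J(CA)=s+r$.

Let $g$ be a basis of $G$, and let $B=C(g,\chi(g))$. This basis is linearly independent modulo $C$, because nonzero elements of $C$ have value zero. By (F2), $\operatorname{td}B\ge\dim G+J(B)$. Therefore

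$$\operatorname{td}A=\operatorname{td}CA\ge\operatorname{td}B+J(CA)-J(B)\ge\dim G+s+r.$$

*Step 2: the general case.* Since $\operatorname{rk}\Gamma$ is finite, $\Gamma$ has finitely many convex subgroups. We induct on their number. Let $\Delta$ be the largest proper one. The coarsened valuation $v':A^\times\to\Gamma/\Delta$ has an archimedean value group. Its residue field $A'$ carries an induced valuation with value group $\Delta$ and residue field $\kappa$.

Put $G'=\{g\in G:v'(g)>0\}$. Step 1 gives

$$\operatorname{td}A\ge\operatorname{td}A'+\operatorname{rk}(\Gamma/\Delta)+\dim G'.$$

The residue map of $v'$ embeds $G/G'$ in the maximal ideal of the valuation on $A'$. It sends $\chi(G')$ to $1$, so $\chi$ descends to $G/G'$, with the same estimates. By induction,

$$\operatorname{td}A'\ge\operatorname{td}\kappa+\operatorname{rk}\Delta+\dim G/G'.$$

Combining the two inequalities proves the lemma. ∎

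### D.2 Counting Logarithms in a Limit

Let ${}^*\mathbb R$ be an ultrapower of $\mathbb R$ by a non-principal ultrafilter on $\mathbb N$. Given $M=\mathbb R^I/\mathfrak u$, put $M'=({}^*\mathbb R)^I/\mathfrak u$. This is again an ultrapower of $\mathbb R$, so (F1) holds in it.

The elements that are finite hyperreals at most indices form a valuation ring $\mathcal O\supseteq M$, with valuation $v$ and maximal ideal $\mathfrak m$. Taking standard parts coordinatewise gives the residue map $y\mapsto\bar y$ onto $M$, which is the identity on $M$. For $X\subseteq M'$, write $\overline X$ for the image of $X\cap\mathcal O$. The following hold coordinatewise, and hence in $M'$.

- We have $e^g\in\mathcal O^\times$ exactly when $g\in\mathcal O$, and then $\overline{e^g}=e^{\bar g}$.
- For $g\in\mathfrak m$, we have $e^g-\sum_{i<n}g^i/i!\in g^n\mathcal O$.

Now let $\mathbb R\subseteq A\subseteq M'$ be a field of finite transcendence degree. Let $\mathbb R\subseteq G\subseteq A$ be a $\mathbb Q$-space with $\dim G/\mathbb R<\infty$ and $e^G\subseteq A$. We claim that

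$$\operatorname{td}\overline A-\dim\overline G/\mathbb R\ \le\ \operatorname{td}A-\dim G/\mathbb R.\tag{4}$$

The homomorphism $g\mapsto v(e^g)$ embeds $G/(G\cap\mathcal O)$ in the value group of $A$. Lemma D.1, applied to $G\cap\mathfrak m$, therefore gives

$$\operatorname{td}A\ge\operatorname{td}\overline A+\dim G/(G\cap\mathcal O)+\dim(G\cap\mathfrak m).$$

The last two terms sum to $\dim G/\mathbb R-\dim\overline G/\mathbb R$, which proves (4).

**Lemma D.2.** *Let $\mathbb R\subseteq K\subseteq M$ be a field with $\operatorname{td}K=d<\infty$, and let $z\in(M')^N$. Let $\ell_1,\dots,\ell_m\in\mathcal O$ be values at $z$ of log-free circuits of depth at most $h$. Suppose the $\bar\ell_i$ are independent and every $e^{\bar\ell_i}$ lies in $K$. Then $m\le(h+1)(N+d)$.*

*Proof.* For $0\le j\le h$, let $G_j$ be the $\mathbb Q$-span of $\mathbb R$ and the inputs of all exponential gates of depth at most $j$. Let $A_j$ be the relative algebraic closure of $K(z,e^{G_j})$ in $M'$. Put $A_{-1}=\mathbb R$.

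By (F1), every gate of depth at most $j$ has its value in $A_j$. In particular, $G_j\subseteq A_{j-1}$. Also $\operatorname{td}A_j\le N+d+\dim G_j/\mathbb R$. So (4) gives

$$\operatorname{td}\overline{A_j}\le N+d+\dim\overline{G_j}/\mathbb R.$$

Let $\Lambda$ be the $\mathbb Q$-span of $\mathbb R$ and the $\bar\ell_i$, and put $\Lambda_j=\Lambda\cap\overline{A_j}$. The space $\overline{G_j}+\Lambda_j$ lies in $\overline{A_j}$. Its exponentials are algebraic over $\overline{A_j}$, because that field contains $K$ and $e^{\overline{G_j}}$. By Lemma A.1,

$$\dim(\overline{G_j}+\Lambda_j)/\mathbb R\le\operatorname{td}\overline{A_j}.$$

Hence $\dim\Lambda_j/(\Lambda_j\cap\overline{G_j})\le N+d$. Since $\Lambda_j\cap\overline{G_j}\subseteq\Lambda_{j-1}$, we obtain $\dim\Lambda_j/\Lambda_{j-1}\le N+d$. Sum over $j$, using $\Lambda_{-1}=\mathbb R$ and $\Lambda_h=\Lambda$. ∎

### D.3 Application to Language Models

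**Proof of Theorems 3 and 5.** Suppose an architecture whose circuits have depth at most $h_0$ approaches $f$. Let $L$ be filled, with $I,M,K,x$ as in Appendix B. For each $r\in I$, choose a sequence $z_{r,j}$ with $q_{z_{r,j}}\to r$. Together these sequences define $z\in(M')^N$.

If $x(ua)$ and $x(ub)$ are nonzero, then for most $r$,

$$\ell_{u,a,b}(z_{r,j})\longrightarrow\log\frac{r(ua)}{r(ub)}.$$

So $\ell_{u,a,b}(z)$ lies in $\mathcal O$ and has residue $\log(x(ua)/x(ub))$. For $|u|<k$, its circuit has depth at most $h_0k$. Lemma D.2 gives

$$m_L(k)\le(h_0k+1)(N+\dim V).$$

Theorem 5 follows from Lemma B.3(2). For an algebraic architecture $h_0=0$, and Lemma B.3(1) shows that $\mathcal R$ is finite.

For the converse in Theorem 3, use the one-hot construction from Theorem 1. Replace $\log0$ by a weight that tends to $-\infty$. ∎

**Proof of Proposition 4.** Use the state $(y_1,y_2,s,\eta)$, with logit $s$ for $\mathtt b$ and logit $0$ for EOS. Put $o(y)=(0.9y_1+0.1y_2)/(0.1y_1+0.9y_2)$. The update is

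$$(y_1,y_2,s,\eta)\mapsto\Big(0.9y_1,\ 0.1y_2,\ \frac{e^s/o(y)-1}{\eta},\ \eta\Big).$$

Starting from $y=(0.4,0.6)$, we have $o(y)=o_n$ after $n$ steps.

For $0<\eta\le1/10$, the map

$$(s_n)_n\mapsto\big(\log o_n+\log(1+\eta s_{n+1})\big)_n$$

sends $[-3,3]^{\mathbb N}$ into itself, since $\log9-\log0.7<3$. Its Lipschitz constant in the supremum norm is at most $1/7$. Its fixed point is a trajectory of the network, and satisfies $|s_n-\log o_n|\le-\log(1-3\eta)$ for all $n$. Let $\eta\to0$. ∎

## Appendix E: Proof of the Loss Floors

For a row vector $\mu$, put $f^\mu(u)=\mu T_u\mathbf 1$. We first establish two facts and then prove the three parts of Theorem 6.

**Small loss gives a limit.** Let $Z\subseteq\mathbb R^N$ be closed under all $U_a$, and suppose $\inf_{z\in Z}\mathcal E(z)=0$. We claim that $q_{z_k}\to f^\mu$ for some sequence $z_k\in Z$ and some distribution $\mu$.

Write $\mathrm{KL}_k$ for relative entropy on $\Sigma^k$. The chain rule gives

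$$\mathrm{KL}_{n+k}(f\Vert q_z)-\mathrm{KL}_n(f\Vert q_z)=\sum_{|w|=n,\ f(w)>0}f(w)\,\mathrm{KL}_k(f_w\Vert q_{U_wz}).$$

If $\mathrm{KL}_k(f_w\Vert q_z)\ge1/k$ for all residuals $f_w$ and all $z\in Z$, then $\mathcal E\ge1/k^2$ on $Z$. So for every $k$ there are $w_k$ and $z_k\in Z$ with $\mathrm{KL}_k(f_{w_k}\Vert q_{z_k})<1/k$. Each $f_{w_k}$ equals $f^{\mu_k}$ for a distribution $\mu_k$. Pass to a subsequence with $\mu_k\to\mu$. Pinsker's inequality proves the claim.

**Recovering the stationary process.** For every distribution $\mu$, the process $f$ lies in the closed convex hull of the residuals of $f^\mu$. To see this, put $P=\sum_aT_a$. Then $f^{\mu P^t}=\sum_{|w|=t}\tau_wf^\mu$ is a convex combination of these residuals. By irreducibility, the Cesàro averages of $\mu P^t$ converge to $\lambda$. In particular, if $f^\mu$ has finitely many residuals, then $f$ is a mixture of them and is unifilar.

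**Part 1.** Suppose an algebraic architecture has $\inf_z\mathcal E(z)=0$. It approaches some $f^\mu$, which has finitely many residuals by Theorem 3. So $f$ is unifilar.

Conversely, let a unifilar automaton with $s$ states generate $f$, and complete its missing transitions arbitrarily. Run one copy from each state. Each copy predicts with its next-symbol distribution, mixed with the uniform distribution with weight $\gamma\in(0,1)$. Its log loss lies in $[0,B]$, where $B=\log(|\Sigma|/\gamma)$.

Give the copies equal initial weights. After each symbol, multiply each weight by the $\eta$-th power of the probability that the copy assigned to that symbol. As logits, output the weighted average of the copies' log-probabilities. The finitely many powers and logarithms needed are parameters. So this is a single algebraic architecture for all $\eta$ and $\gamma$.

Log loss is convex in the logits, so the network's loss is at most the weighted average of the copies' losses. By the exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), its total over $n$ steps exceeds that of the best copy by at most $(\log s)/\eta+n\eta B^2/8$. The copy started in the true initial state has expected loss at most the entropy of the first $n$ symbols minus $n\log(1-\gamma)$. Hence

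$$\mathcal E\le\eta B^2/8-\log(1-\gamma).$$

Let $\eta\to0$ and then $\gamma\to0$.

**Part 2.** Suppose $\mathcal E(z)=0$, and take $Z=\{U_wz:w\in\Sigma^*\}$. Since $Z$ is bounded, the sequence $z_k$ above has a convergent subsequence. By continuity, the architecture expresses $f^\mu$ at its limit. Theorem 1 then implies that $f$ is unifilar, a contradiction.

**Part 3.** Suppose $\inf_z\mathcal E(z)=0$, so that the architecture approaches some $f^\mu$. Let $\widetilde V=\{f^\nu:\nu\in\mathbb R^Q\}$. We have $\tau_af^\nu=f^{\nu T_a}$, and $T_a$ is invertible. So $\tau_a$ is surjective on $\widetilde V$, and hence injective. Theorem 5 therefore applies to $f^\mu$. We contradict it by finding exponentially many residuals.

Let $\nu_a$ be the normalized left Perron vector of $T_a$, and put $r^{(a)}=f^{\nu_a}$. The residual of $r^{(a)}$ after $a$ is $r^{(a)}$ itself. If all the $r^{(a)}$ were equal, their common value would be its own only residual, and hence i.i.d. It would also equal $f$, by the convex hull property. So $r^{(a)}\ne r^{(b)}$ for some $a,b$.

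Let $\mathcal K=\{f^\nu:\nu\text{ a distribution}\}$. The maps $g\mapsto g_{a^n}$ and $g\mapsto g_{b^n}$ send $\mathcal K$ into itself. They are injective, because the shifts are injective and $g(\varepsilon)=1$ on $\mathcal K$. By the Perron–Frobenius theorem, they converge uniformly to $r^{(a)}$ and $r^{(b)}$ as $n\to\infty$. Fix $n$ so that their images are disjoint.

The $2^k$ words in $\{a^n,b^n\}^k$ now give distinct residuals of $f^\mu$. If two such words differ in their last block, their residuals lie in disjoint sets. Otherwise, cancel that block by injectivity and induct. Thus $f^\mu$ has at least $2^k$ residuals at length $nk$, which contradicts Theorem 5. ∎
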